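# Maximum Rank k-Matching: An Optimal 1 − 1/e Approximation in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the maximum rank $k$-matching problem we choose $k$ hyperedges of an $r$-uniform hypergraph and give each of them $t$ of its own items, no item twice, with $t$ as large as possible. The published guarantee for general hypergraphs is $1/2$, which is also the integrality gap of the natural LP. The known hardness is $1-1/e$.

We close this gap for algorithms that are fixed-parameter in $k$. We give a deterministic $(1-(1-1/k)^k-\epsilon)$-approximation that runs in time $2^{O(k\log^4k/\epsilon^4)}N^{O(1)}$ on inputs of size $N$. It needs no assumption on $r$, on the optimal rank, or on the intersections of hyperedges. Under the Parameterized Inapproximability Hypothesis, no algorithm with running time $f(k)N^{O(1)}$ achieves a constant ratio above $1-1/e$.

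The same guarantee holds for the maximin support problem in committee elections. With a larger dependence on $k$, it also holds for the Santa Claus problem with $k$ agents whose XOS valuations are given explicitly. We do not determine the best polynomial time ratio for unrestricted $k$.

## 1 Introduction

Let $\mathcal H(I,\mathcal A)$ be a hypergraph whose hyperedges all have size $r$. Members of $I$ are called *items*. The *rank* of a family $\mathcal S\subseteq\mathcal A$ is the largest $t$ for which there are pairwise disjoint sets $M(A)\subseteq A$ of size $t$, one for each $A\in\mathcal S$. The *maximum rank $k$-matching* problem ($r$-MRkM) asks for $k$ hyperedges of largest rank, and we denote this rank by $\mathrm{opt}$. An instance is *perfect* if $\mathrm{opt}=r$. Throughout, $r$ is part of the input, $N$ is the input size, and
$$\rho_k:=1-(1-1/k)^k>1-1/e .$$

The problem was introduced in [Src], which proves the following.

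- A greedy algorithm has ratio exactly $1/2$.
- The fractional matching LP has integrality gap exactly $1/2$.
- Any constant ratio above $1-1/e$ is NP-hard to achieve.
- On perfect instances in which two hyperedges share at most one item (*linear* hypergraphs), LP rounding approaches $1-1/e$ as $r$ grows.

The question left open is whether fairness costs anything. Max coverage algorithms find $k$ hyperedges that receive a $1-1/e$ fraction of the optimum on average. Can each of them receive that much? The LP cannot show this, and the rounding depends on linearity for its concentration bound.

We show that the answer is yes for all hypergraphs, in time exponential in $k\,\mathrm{polylog}\,k$ and polynomial in the input size. Exhaustive search, by comparison, takes time $N^{\Theta(k)}$.

### 1.1 Related Work

With weighted divisible items and hyperedges of arbitrary sizes, the problem becomes the *maximin support* problem of Sánchez-Fernández et al. [SFFB24]. Items are voters, and a hyperedge is the set of voters approving a candidate. We choose $k$ candidates and split each voter's weight among the chosen candidates she approves, so as to maximize the least weight received. Cevallos and Stewart [CS21] use this objective to measure the security of validator elections in proof-of-stake networks, and show that the greedy rule of [SFFB24] has ratio $1/2$. We know of no published ratio above $1/2$ for general instances of either problem, even in time $f(k)N^{O(1)}$.

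For max coverage, the threshold $1-1/e$ of Feige [Fei98] persists in fixed-parameter time under Gap-ETH [CGK+19, Man20]. Cohen-Addad et al. [CGK+19] also show that fixed-parameter time suffices to reach the hardness threshold of $k$-median. Our result is of that kind, for a max-min objective.

An *XOS* valuation is a maximum of nonnegative additive functions, called *clauses*. For the sum of $k$ XOS valuations, LP rounding gives ratio $\rho_k$ [DS06, Fei09], with a guarantee for each agent that holds only in expectation. Maximizing the minimum value is the *Santa Claus* problem. Here Chen et al. [CFH+26] obtain ratio $\Omega(1/\sqrt k)$ in polynomial time and show it to be nearly optimal for polynomially many demand queries. For a constant number of *submodular* agents, $1-1/e-\epsilon$ follows from [CVZ10]; see also [GKK20]. That approach rounds items independently, which can destroy the value of an XOS valuation.

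We use several known ideas:

- the fair contention resolution rule of Feige and Vondrák [FV10], which [Src] brought to this problem;
- a multiplicative weights update with second order error [CMS07];
- refining a hypothesis until it passes a family of tests, as in proofs of weak regularity [FK99, TTV09];
- using a failed attempt to learn about the optimum, as in parameterized approximation schemes for restricted coverage problems [BKL12].

### 1.2 Basic Observations

The Parameterized Inapproximability Hypothesis (PIH) [LRSZ20] concerns constraint satisfaction problems with constraints of arity two. We use it in the following form. There is a constant $c>0$ such that no algorithm with running time $f(\kappa)N^{O(1)}$, where $\kappa$ is the size of the constraint graph, distinguishes satisfiable instances from those in which every assignment violates at least a $c$ fraction of the constraints.

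**Proposition 1.1.** *Assume PIH. For every constant $\epsilon>0$, no algorithm with running time $f(k)N^{O(1)}$ approximates perfect $r$-MRkM within $1-1/e+\epsilon$. The same holds for maximin support, and for Santa Claus with $k$ explicitly given XOS valuations.*

This is essentially the reduction of [Fei98, CGK+19]. We give it in Appendix A.1, because we need hyperedges of equal size and a disjoint optimal solution.

Small ranks can be handled exactly by color coding (Appendix A.2).

**Proposition 1.2.** *If $\mathrm{opt}\ge t$, then $k$ hyperedges of rank at least $t$ can be found deterministically in time $(2k)^{O(kt)}N^{O(1)}$.*

The difficulty therefore lies in instances whose optimal rank is not bounded in terms of $k$.

### 1.3 Our Results

Our main theorem is proved in Sections 3 to 5.

**Theorem 1.3.** *For every $0<\epsilon<1$ there is a deterministic $(\rho_k-\epsilon)$-approximation algorithm for $r$-MRkM with running time*
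$$2^{O(k\log^4k/\epsilon^4)}\cdot N^{O(1)} .$$
*The same holds for maximin support.*

Together with Proposition 1.1, this determines the fixed-parameter approximability of both problems.

**Corollary 1.4.** *Both problems have a deterministic $(1-1/e)$-approximation with running time $2^{k^{O(1)}}N^{O(1)}$. Under PIH, no larger constant is achievable in time $f(k)N^{O(1)}$.*

In Section 6 we allow agents to disagree about the values of items.

**Theorem 1.5.** *Suppose we are given $k$ XOS valuations $v_1,\dots,v_k$ on indivisible items as explicit lists of clauses, targets $t_1,\dots,t_k>0$, and $0<\epsilon<1$. If some allocation gives each agent $j$ value at least $t_j$, then an allocation giving each agent $j$ value at least $(\rho_k-\epsilon)t_j$ can be found deterministically in time*
$$2^{O(k^2\log^4(k/\epsilon)/\epsilon^5)}\cdot N^{O(1)} .$$
*In particular, Santa Claus with such valuations has a $(\rho_k-\epsilon)$-approximation with this running time.*

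The running time in Theorem 1.5 cannot be made polynomial unless P = NP, since beating $1/2$ is NP-hard even for additive valuations [BD05].

For fixed $\epsilon$, Theorem 1.3 gives polynomial time when $k=O(\log N/(\log\log N)^4)$. Whether $1-1/e-\epsilon$ is achievable for $r$-MRkM in polynomial time for all $k$ is not settled here.

## 2 Preliminaries

The case $k=1$ is trivial. We assume that $k\ge2$ and that $1/\epsilon$ is an integer.

### 2.1 Rounding and Hashing

We use the following known facts.

**Lemma 2.1.**

1. *[Src, Corollary 2.2] If items are divided fractionally among hyperedges that contain them, and each hyperedge receives at least $s$, then the family has rank at least $\lfloor s\rfloor$.*
2. *[BD05] For additive valuations, a fractional allocation can be made integral in polynomial time so that each agent loses at most her largest value for a single item.*

**Lemma 2.2** [NSS95]. *For $s\le n$ one can construct, in time $2^{O(s)}n^{O(1)}$, a family of maps $[n]\to[s]$ such that every $s$-subset of $[n]$ is mapped injectively by some member.*

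### 2.2 The Fair Contention Resolution Rule

Let $\pi$ be a probability vector on $[k]$. When a nonempty set $S\subseteq[k]$ of agents competes for an item, the rule of [FV10] gives agent $i\in S$ the fraction $f_i(S)$. Here $f_i(\{i\})=1$, and
$$f_i(S)=\frac{\pi(S\setminus\{i\})}{|S|-1}+\frac{1-\pi(S)}{|S|}\qquad\text{if }|S|\ge2 .$$

**Lemma 2.3.**

1. *$\sum_{i\in S}f_i(S)=1$.*
2. *If $i\in S\subseteq S'$, then $f_i(S)\ge f_i(S')$.*
3. *If $S$ contains each $j\ne i$ independently with probability at most $\pi_j$, then $\mathbb E f_i(S\cup\{i\})\ge\rho_k$.*

*Proof.* Part 1 follows by summing the formula, and it implies part 2 when $|S|=1$. For $s=|S|\ge2$ and $j\notin S$,
$$f_i(S)-f_i(S\cup\{j\})=\frac{\pi(S\setminus\{i\})}{s(s-1)}+\frac{1-\pi(S\cup\{j\})}{s(s+1)}\ge0 .$$

By part 2, it suffices to prove part 3 when the probabilities equal $\pi_j$. Feige and Vondrák [FV10] show that the expectation is then exactly $1-\prod_{j=1}^k(1-\pi_j)$; the case $\pi_i=0$ follows by continuity. This is at least $\rho_k$ by the arithmetic-geometric means inequality. ∎

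## 3 Claims and Forecasts

In this section we reduce the problem to satisfying $k$ inequalities. We work with $k$ agents, where agent $j$ must choose a hyperedge from her own family $\mathcal A_j$. Items have rational weights $0<w(x)\le k$. For vectors indexed by items, put
$$\langle a,b\rangle:=\sum_x w(x)a(x)b(x),$$
and call $\langle a,\mathbf 1\rangle$ the *mass* of $a$.

**Definition 3.1.**

- A *claim* of agent $j$ is a vector in $[0,1]^I$ of mass 1 whose support lies in a single member of $\mathcal A_j$.
- A *forecast* is a tuple $p=(p_1,\dots,p_k)$ of nonnegative vectors, each of mass at most 1, with $\sum_jp_j(x)\le1$ for every item $x$.
- A *witness* is a forecast whose $j$-th component is a claim of agent $j$, for every $j$.

A witness is the solution we compete against. A forecast is a guess at it, and need not be a convex combination of claims.

If agents requested items independently according to a forecast, Lemma 2.3 would bound everyone's loss by $1-\rho_k$. We replace the components of the forecast by real claims, one at a time, and record how each replacement changes each loss.

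**Lemma 3.2.** *Let $p$ be a forecast and let $q_1,\dots,q_k$ be claims. There are vectors $g_{ij}$, for $i,j\in[k]$, such that $g_{ij}$ depends only on $p,q_1,\dots,q_{j-1}$, and*
$$0\le g_{ij}\le1,\qquad \langle g_{ij},g_{ij}\rangle\le k,\qquad \sum_j\langle g_{ij},p_j\rangle\le3 .$$
*There are also vectors $0\le y_i\le q_i$ with $\sum_iy_i(x)\le1$ for all $x$, and*
$$\langle y_i,\mathbf 1\rangle\ \ge\ \rho_k-\sum_j\langle g_{ij},q_j-p_j\rangle .\tag{1}$$
*All these vectors are computable in time $2^k$ times a polynomial.*

*Proof.* For each item $x$, add the same amount to all entries of $(p_1(x),\dots,p_k(x))$ so that they sum to 1. Let $f^x$ be the rule of Section 2.2 for this vector. For $z\in([0,1]^I)^k$, let $S_x$ contain each $j$ independently with probability $z_j(x)$. Define the *loss* of agent $i$ by
$$L_i(z):=\sum_xw(x)\,z_i(x)\,\mathbb E\big[1-f^x_i(S_x\cup\{i\})\big].$$
By Lemma 2.3, $L_i(p)\le1-\rho_k$.

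For $z=q$, set $y_i(x):=q_i(x)\,\mathbb E f_i^x(S_x\cup\{i\})$. Then $\sum_iy_i(x)=\Pr[S_x\ne\emptyset]\le1$, and $y_i$ has mass $1-L_i(q)$.

Let $z^j:=(q_1,\dots,q_j,p_{j+1},\dots,p_k)$. The function $L_i$ is affine in each component, so
$$L_i(z^j)-L_i(z^{j-1})=\langle g_{ij},q_j-p_j\rangle,$$
where, with everything evaluated at $z=z^{j-1}$,
$$g_{ij}(x)=\begin{cases}\mathbb E\big[1-f_i^x(S_x\cup\{i\})\big],& i=j,\\[2pt] z_i(x)\,\mathbb E\big[f_i^x((S_x\cup\{i\})\setminus\{j\})-f_i^x(S_x\cup\{i,j\})\big],& i\ne j.\end{cases}$$
Summing over $j$ gives (1).

An agent loses nothing unless another agent competes. Hence $0\le g_{ii}(x)\le\min\{1,\sum_{l\ne i}z_l(x)\}$, which gives $\langle g_{ii},g_{ii}\rangle\le k$ and $\langle g_{ii},p_i\rangle\le1$.

For $j\neq i$, Lemma 2.3 gives $0\le g_{ij}\le z_i^{j-1}$, and $z_i^{j-1}$ is either $p_i$ or $q_i$. Thus $\langle g_{ij},g_{ij}\rangle\le1$, and
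$$\sum_{j\ne i}\langle g_{ij},p_j\rangle\le\Big\langle p_i+q_i,\sum_jp_j\Big\rangle\le2 .\qquad∎$$

It remains to find a forecast and claims for which the sum in (1) is small for every $i$.

## 4 Searching for a Good Forecast

The search uses only the bounds of Lemma 3.2. We state it in a form that also serves Section 6.

**Definition 4.1.** Let $K,\Gamma\ge1$ be integers. A *$(K,\Gamma)$-test system* consists of:

- a finite set $U$ with rational weights $0<w(u)\le k$, which define $\langle\cdot,\cdot\rangle$ and mass as before;
- a polytope $\mathcal P\subseteq([0,1]^U)^k$ of *forecasts*, all of whose components have mass at most 1;
- for each $j\in[k]$, a set $Q_j\subseteq[0,1]^U$ of *claims* of mass 1, given as a union of polytopes;
- a rule that computes *tests* $g_{1j},\dots,g_{kj}\in[0,K]^U$ from a forecast $p$ and claims $q_1,\dots,q_{j-1}$, in time $2^k$ times a polynomial.

All polytopes are given by explicit inequalities. The tests must always satisfy
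$$\langle g_{ij},g_{ij}\rangle\le\Gamma,\qquad\sum_j\langle g_{ij},p_j\rangle\le3 .\tag{2}$$
A *witness* is a point of $\mathcal P\cap(Q_1\times\dots\times Q_k)$.

**Theorem 4.2.** *There is a deterministic algorithm that, given a $(K,\Gamma)$-test system of size $n$, runs in time*
$$2^{O(kK\log(k\Gamma)\log^3k/\epsilon^4)}\cdot n^{O(1)} .$$
*If a witness exists, it returns a forecast $p$ and claims $q_1,\dots,q_k$ with*
$$\sum_j\langle g_{ij},q_j-p_j\rangle\le\epsilon\qquad\text{for all }i.\tag{3}$$

If some $Q_j$ is empty, there is no witness and we stop. Otherwise fix the parameters
$$\lambda:=\frac{8\lceil\log_2k\rceil}{\epsilon},\quad \delta:=\frac{\epsilon}{400\lambda},\quad \tau:=\frac{\delta}{4k},\quad \eta:=\frac1{k\Gamma},\quad \gamma:=\frac{\delta^2}{1100K}.$$
We write $\lfloor\cdot\rfloor_\tau$ for rounding down to a multiple of $\tau$, coordinatewise for vectors. This rounding serves only to keep bit lengths bounded.

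### 4.1 A Single Pass

The following procedure tries to turn a forecast into claims. It forbids any large deviation from the forecast in a single step, and it uses multiplicative weights to keep small deviations from accumulating on one agent.

**Pass$(p)$**

1. Set $W_i\leftarrow1$ for all $i\in[k]$.
2. For $j=1,\dots,k$:
   - (a) Compute $\hat g_{ij}:=\lfloor g_{ij}\rfloor_\tau$ for all $i$.
   - (b) Call $q\in Q_j$ *tame* if $|\langle\hat g_{ij},q-p_j\rangle|\le\delta$ for all $i$. If no claim is tame, fail.
   - (c) Set $\bar g_j:=\sum_iW_i\hat g_{ij}\big/\sum_iW_i$. Let $q_j$ be a tame claim minimizing $\langle\bar g_j,q\rangle$.
   - (d) For all $i$, set $e_{ij}:=\langle\hat g_{ij},q_j\rangle-(1+\delta)\langle\hat g_{ij},p_j\rangle$ and $W_i\leftarrow W_i(1+\lambda e_{ij})$.
3. Set $Y:=\sum_j\big(\langle\bar g_j,q_j\rangle-(1+\delta)\langle\bar g_j,p_j\rangle\big)$. Succeed if $Y\le\delta$, and fail otherwise.

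Steps (b) and (c) require one linear program for each polytope in $Q_j$.

The rounded tests still satisfy (2). Hence $|e_{ij}|\le4\delta$ and $\lambda|e_{ij}|\le\epsilon/100$. In particular, the weights stay positive.

**Lemma 4.3.** *If Pass$(p)$ succeeds, then (3) holds.*

*Proof.* Iteration $j$ multiplies $\sum_iW_i$ by $1+\lambda Y_j$, where $Y_j$ is the $j$-th term of $Y$. So at the end
$$\sum_iW_i\le k\exp(\lambda Y)\le k\exp(\lambda\delta).$$
Fix $i$ and let $E:=\sum_je_{ij}$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$\lambda E-\lambda^2\sum_je_{ij}^2\le\ln W_i\le\ln k+\lambda\delta .$$

We have $e_{ij}\ge-2\langle\hat g_{ij},p_j\rangle$. By (2), the negative terms of $E$ sum to at least $-6$, so $\sum_j|e_{ij}|\le E+12$. It follows that $\sum_je_{ij}^2\le4\delta(E+12)$, and
$$(1-4\lambda\delta)E\le\frac{\ln k}\lambda+\delta+48\lambda\delta\le\frac\epsilon8+\frac\epsilon{3200}+\frac{12\epsilon}{100}\le\frac\epsilon4 .$$
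Thus $E\le\epsilon/2$.

Finally, $\langle g_{ij}-\hat g_{ij},q_j-p_j\rangle\le\tau$ for each $j$. Therefore
$$\sum_j\langle g_{ij},q_j-p_j\rangle\le E+3\delta+k\tau\le\epsilon .\qquad∎$$

### 4.2 What a Failure Reveals

For tuples $h,z$ of $k$ vectors, write $h(z):=\sum_j\langle h_j,z_j\rangle$. A failed run of Pass$(p)$ defines at most $2k^2+1$ linear inequalities in $z$, which we call its *cuts*.

- For each $\hat g_{ij}$ that was computed and each sign $s=\pm1$, there is a *local cut*
$$s\langle\hat g_{ij},z_j\rangle\ge\big\lfloor s\langle\hat g_{ij},p_j\rangle+\delta\big\rfloor_\tau .$$
- If step 3 was reached, let $h_j:=\lfloor\bar g_j\rfloor_\tau$. The *global cut* is
$$h(z)\ge\big\lfloor(1+\delta)h(p)+3\delta/4\big\rfloor_\tau .$$

**Lemma 4.4.** *If Pass$(p)$ fails, every witness satisfies at least one of its cuts.*

*Proof.* Let $z^*$ be a witness. If $z_j^*$ is not tame in some iteration $j$ that the pass reached, then $z^*$ satisfies a local cut.

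Otherwise a tame claim exists in every iteration. So the pass reached step 3 and found $Y>\delta$. The choice of $q_j$ gives $\langle\bar g_j,z_j^*\rangle\ge\langle\bar g_j,q_j\rangle$ for all $j$, and hence $\bar g(z^*)>(1+\delta)\bar g(p)+\delta$. Consequently
$$h(z^*)\ge\bar g(z^*)-k\tau\ge(1+\delta)h(p)+3\delta/4 .\qquad∎$$

We measure progress by the convex function
$$R(z):=\sum_j\sum_uw(u)\,\psi(z_j(u)),\qquad \psi(a):=\int_0^a\ln(1+s/\eta)\,ds .$$
For $a\in[0,1]$ we have $0\le\psi(a)\le a\ln(1+1/\eta)$. Therefore
$$0\le R(z)\le k\ln(1+k\Gamma)\qquad\text{for all }z\in\mathcal P.\tag{4}$$
The function $R$ is a negative entropy with its argument shifted by $\eta$. The shift is what makes (4) independent of $|U|$.

**Lemma 4.5.** *Let $P\subseteq\mathcal P$ be a polytope, let $m:=\min_PR$, and let $p\in P$ have $R(p)\le m+\gamma$. If Pass$(p)$ fails and $z\in P$ satisfies one of its cuts, then $R(z)\ge m+\gamma$.*

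*Proof.* For a local cut, let $h$ have $j$-th component $\hat g_{ij}$ and all other components zero. For the global cut, $h$ is already defined. In both cases $0\le h\le K$, and $\sum_j\langle h_j,h_j\rangle\le k\Gamma$ by (2) and convexity.

Let $D:=|h(z)-h(p)|$. For a local cut, $D\ge\delta/2$ and $h(p)\le3$. For the global cut, $D\ge\delta h(p)+\delta/2$. So in both cases
$$D\ge\frac\delta8\,\big(1+h(p)\big).\tag{5}$$

In the following sums, the indices $j$ and $u$ are suppressed. By Cauchy–Schwarz,
$$D^2\le\Big(\sum w\,h^2\,(z+p+2\eta)\Big)\cdot H,\qquad H:=\sum w\,\frac{(z-p)^2}{z+p+2\eta}.$$
By (5), the first factor is at most
$$K\big(h(z)+h(p)\big)+2\eta k\Gamma\ \le\ K\big(D+2h(p)+2\big)\ \le\ \frac{17KD}\delta .$$
Hence $H\ge D\delta/(17K)\ge\delta^2/(136K)$.

Since $\psi''(a)=1/(a+\eta)$, for all $a,b\ge0$ we have
$$\psi(a)+\psi(b)-2\psi\Big(\frac{a+b}2\Big)\ge\frac{(a-b)^2}{4(a+b+2\eta)} .$$
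The midpoint of $z$ and $p$ lies in $P$. Thus $R(z)+R(p)-2m\ge H/4\ge2\gamma$, and the lemma follows from $R(p)\le m+\gamma$. ∎

### 4.3 The Search Procedure

We do not know which cut a witness satisfies, so we try them all.

**Search$(P)$**

1. If $P$ is empty, return.
2. Find $p\in P$ with $R(p)\le\min_PR+\gamma$.
3. Run Pass$(p)$. If it succeeds, output $p,q_1,\dots,q_k$ and halt.
4. For each cut $C$ of the failed pass, call Search$(P\cap C)$.

*Proof of Theorem 4.2.* Run Search$(\mathcal P)$. By Lemma 4.5, a nonempty polytope at depth $d$ has $\min R\ge d\gamma$. By (4), the depth of the recursion is at most
$$1+\frac{k\ln(1+k\Gamma)}\gamma=O\big(kK\log(k\Gamma)\log^2k/\epsilon^4\big).$$
Each call has at most $2k^2+1$ children. This gives the stated bound on the number of calls, whether or not a witness exists.

Suppose a witness exists. It lies in $\mathcal P$. By Lemma 4.4, whenever it lies in the polytope of a call whose pass fails, it also lies in the polytope of a child. The tree is finite, so some pass succeeds, and Lemma 4.3 gives (3).

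It remains to bound the work in one call. Below, "polynomial" means polynomial in $n,k,K,\Gamma$ and $1/\epsilon$.

The coefficient of $z_j(u)$ in a cut is $\pm w(u)$ times a multiple of $\tau$ in $[0,K]$. The right hand side is a multiple of $\tau$ of magnitude $O(kK)$. So every polytope in the recursion has a description of polynomial size.

For step 2, replace $\psi$ by the maximum of polynomially many rational affine functions, chosen to be within $\gamma/(2k\sum_uw(u))$ of $\psi$ on $[0,1]$. This changes $R$ by at most $\gamma/2$. Minimizing the new function over $P$ is a linear program, whose solution is a suitable $p$ of polynomial size.

In the pass, take each $q_j$ to be a vertex of its linear program. The constraints of that program involve only the input, $p$ and the rounded tests. Hence the size of $q_j$ has a polynomial bound that does not depend on $j$, and the weights $W_i$ have polynomial size as well. A call therefore takes time $2^k$ times a polynomial. ∎

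## 5 The Approximation Algorithm

We now prove Theorem 1.3. Fix an optimal solution. Using Lemma 2.2, enumerate $2^{O(k)}N^{O(1)}$ partitions of $\mathcal A$ into classes $\mathcal A_1,\dots,\mathcal A_k$, one of which places exactly one optimal hyperedge in each class. We analyze the run on that partition. The classes are disjoint, so the agents choose distinct hyperedges.

By Lemma 3.2, the claims and forecasts of Definition 3.1 form a $(1,k)$-test system. Suppose it has a witness. Theorem 4.2 with accuracy $\epsilon/2$, followed by (1), then yields $k$ hyperedges and a fractional allocation giving each of them mass at least $\rho_k-\epsilon/2$. This takes time $2^{O(k\log^4k/\epsilon^4)}N^{O(1)}$. We only have to choose weights for which a witness exists.

**Maximum rank.** Try every $t\in\{1,\dots,r\}$, and consider $t=\mathrm{opt}$. If $t<2/\epsilon$, apply Proposition 1.2. Otherwise set $w\equiv1/t$. The indicator vectors of the optimal sets $M(A)$ form a witness. By Lemma 2.1, the hyperedges we find have rank at least
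$$\lfloor(\rho_k-\epsilon/2)t\rfloor\ge(\rho_k-\epsilon)t .$$

**Maximin support.** Let $s(x)>0$ be the weight of voter $x$, and assume $\mathrm{opt}>0$. The value of a family $\mathcal S$ is
$$\min_{\emptyset\ne\mathcal T\subseteq\mathcal S}\frac{s(\bigcup\mathcal T)}{|\mathcal T|}$$
[CS21, Theorem 7]. Taking the heaviest voter $x$ in the minimizing union for the optimal family gives $s(x)/k\le\mathrm{opt}\le|I|\,s(x)$. We can therefore enumerate polynomially many targets $t$, one of which satisfies $\mathrm{opt}/(1+\epsilon/2)\le t\le\mathrm{opt}$.

Set $w(x):=\min\{s(x)/t,\,k\}$. Scale down the optimal distribution so that each candidate receives exactly $t$, and let $F_j(x)$ be the amount that $x$ gives to the $j$-th candidate. Then
$$\sum_jF_j(x)\le\min\{s(x),kt\}=t\,w(x),$$
so $z_j^*(x):=F_j(x)/(t\,w(x))$ is a witness. In the solution we find, each candidate receives at least $(\rho_k-\epsilon/2)t\ge(\rho_k-\epsilon)\,\mathrm{opt}$.

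For both problems the value of a given family is computable in polynomial time, and we return the best family found. This concludes the proof of Theorem 1.3. ∎

*Proof of Corollary 1.4.* Since $(1-1/k)^k\le e^{-1-1/(2k)}$,
$$\rho_k-\Big(1-\frac1e\Big)\ge\frac1{e(2k+1)}\ge\frac1{9k}.$$
Apply Theorem 1.3 with $\epsilon=1/(9k)$. The lower bound is Proposition 1.1. ∎

## 6 Extensions

We prove Theorem 1.5. Two new issues arise. A single item may be too valuable to lose in rounding, and different clauses may value one item on very different scales. Set $\beta:=\epsilon/5$.

### 6.1 Large Items

Scale the valuations so that every target is 1, and cap all entries of all clauses at 1. There are disjoint bundles $O_j$ and clauses $a_j$ with $a_j(O_j)\ge1$. Taking each $O_j$ minimal, we have $a_j(O_j)<2$. Call $x\in O_j$ *large* if $a_j(x)>\beta$, and *small* otherwise. There are at most $b:=2k/\beta$ large items.

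Number the items $1,\dots,n$. Divide them into residue classes modulo a prime chosen uniformly from the first $T:=2b^2\lceil\log_2n\rceil$ primes. Two distinct items fall in the same class with probability at most $(\log_2n)/T\le1/(2b^2)$.

The expected number of pairs of large items in a common class is then at most $1/4$. The expected total value, to their owners, of small items that share a class with a large item is at most $2kb/(2b^2)=\beta/2$. So for some prime the large items lie in distinct classes, and the small items in those classes have total value at most $\beta$.

We enumerate the prime, these classes, and the owner of the large item in each. The $T$-th prime is at most $T^2$, so the number of choices is
$$(b\log n)^{O(b)}\le2^{O(b\log b)}\,n,$$
where we used $(\ln n)^c\le c!\,n$. For the correct choice, modify all clauses as follows.

1. *Reserve* each chosen class for its owner, by setting all other agents' values on it to zero.
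2. On unreserved items, set every value above $\beta$ to zero.
3. Round every positive value down to a power of $1+\beta$.

Afterwards $a_j(O_j)\ge(1-\beta)/(1+\beta)\ge1-2\beta$.

Once a modified clause is fixed for each agent, any fractional allocation can be made integral at a loss of at most $\beta$ per agent. We give reserved items to their owners and apply Lemma 2.1 to the rest.

### 6.2 A Test System for XOS Valuations

Multiply all modified values by $1/(1-2\beta)$. It now suffices to find one clause per agent and a fractional allocation worth at least $\rho_k-2\beta$ to each, because
$$(1-2\beta)(\rho_k-2\beta)-\beta\ge\rho_k-\epsilon .$$

A *position on item $x$* is a pair $u=(x,c)$, where $c>0$ is the value of $x$ in some clause. Its weight is $w(u):=c\le2$. Let $U$ be the set of all positions. The weights on one item belong to a geometric progression. So for each item and each $c>0$, summing over the positions on that item,
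$$\sum_{w(u)\le c}w(u)\le\frac{2c}\beta,\qquad\sum_{w(u)\ge c}\frac1{w(u)}\le\frac2{\beta c}.\tag{6}$$

A claim of agent $j$ is a vector in $[0,1]^U$ of mass 1 supported on the positions of one of her clauses. A forecast is a tuple of nonnegative vectors of mass at most 1 with $\sum_j\sum_{u\text{ on }x}p_j(u)\le1$ for each $x$. Since $a_j(O_j)\ge1$, the bundles $O_j$, scaled down to mass 1, give a witness.

Fix a forecast $p$. Build the rule $f^x$ as in Lemma 3.2, from the numbers $\pi_j(x):=\sum_{u\text{ on }x}p_j(u)$. Set $K:=k/\beta$.

Let $z$ be a tuple whose components are claims or components of $p$. On each item $x$, every agent $j$ independently draws a *bid* $B_j$. It equals $w(u)$ with probability $z_j(u)$ for each position $u$ on $x$, and it is zero otherwise. Let
$$S_u:=\{j:B_j\ge w(u)/K\},\qquad L_i(z):=\sum_x\sum_{u\text{ on }x}w(u)\,z_i(u)\,\mathbb E\big[1-f_i^x(S_u\cup\{i\})\big].$$
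Thus an agent disregards rivals whose bids are far below her own. By Lemma 2.3, we again have $L_i(p)\le1-\rho_k$.

The function $L_i$ is affine in each component. As before, let $g_{ij}$ be its gradient in the $j$-th component at $z^{j-1}$, taken with respect to $\langle\cdot,\cdot\rangle$.

**Lemma 6.1.** *These tests form a $(K,2kK/\beta)$-test system.*

*Proof.* Write $z=z^{j-1}$. In each double sum, $u$ and $u'$ are positions on the same item. For $i=j$,
$$0\le g_{ii}(u)\le\min\Big\{1,\ \sum_{l\ne i}\ \sum_{u':\,w(u)\le Kw(u')}z_l(u')\Big\}.$$
So $\langle g_{ii},p_i\rangle\le1$. The first bound in (6) gives
$$\langle g_{ii},g_{ii}\rangle\le\sum_l\sum_{u'}z_l(u')\,\frac{2Kw(u')}\beta\le\frac{2kK}\beta .$$

Now let $i\ne j$. A bid $w(u)$ by agent $j$ affects $S_{u'}$ only if $w(u')\le Kw(u)$. With Lemma 2.3, this gives
$$0\le w(u)\,g_{ij}(u)\le\sum_{u':\,w(u')\le Kw(u)}w(u')\,z_i(u').\tag{7}$$
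The values $z_i(u')$ on one item sum to at most 1, so $g_{ij}\le K$. By Cauchy–Schwarz and the second bound in (6),
$$\langle g_{ij},g_{ij}\rangle\le\sum_{u'}z_i(u')\,w(u')^2\sum_{u:\,w(u)\ge w(u')/K}\frac1{w(u)}\le\frac{2K}\beta .$$
Finally, (7) gives
$$\langle g_{ij},p_j\rangle\le\sum_x\pi_j(x)\sum_{u'\text{ on }x}w(u')\big(p_i(u')+q_i(u')\big).$$
The sum of this over $j\ne i$ is at most 2. ∎

**Lemma 6.2.** *For claims $q=(q_1,\dots,q_k)$, one can compute in time $2^k$ times a polynomial a fractional allocation that is worth at least $1-L_i(q)-\beta$ to each agent $i$, under the clause supporting $q_i$.*

*Proof.* Draw the bids according to $q$. On an item $x$ with highest bid $B^*>0$, let $G:=\{j:B_j\ge B^*/K\}$, and divide the item according to $f^x(G)$. Our allocation is the expectation of this division. Each item has at most $2^k$ bid vectors, which gives the running time.

Suppose agent $i$ bids $w(u)>0$. If $i\in G$, then $G\subseteq S_u$, so she receives at least the fraction $f_i^x(S_u)$. If $i\notin G$, then the whole item is worth less than $B^*/K\le\sum_jB_j/K$ to her.

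The expected sum of all bids on all items is $k$. Her expected value is therefore at least $1-L_i(q)-k/K$. ∎

*Proof of Theorem 1.5.* Apply Theorem 4.2 with accuracy $\beta$ to the system of Lemma 6.1. The resulting claims satisfy $L_i(q)\le1-\rho_k+\beta$. Lemma 6.2 then gives every agent value at least $\rho_k-2\beta$, as required.

With $K=k/\beta$ and $\Gamma=2k^2/\beta^2$, the running time is $2^{O(k^2\log^4(k/\epsilon)/\epsilon^5)}N^{O(1)}$. This absorbs the enumeration of Section 6.1. Each resulting allocation can be checked against the targets.

For Santa Claus, a positive optimum lies between $c$ and $nc$ for some entry $c$ of some clause. We use accuracy $\epsilon/2$ and enumerate a common target, as in Section 5. ∎

## A Appendix

### A.1 Proof of Proposition 1.1

Start from an instance as in PIH. We may assume that each constraint is individually satisfiable. Consider the projection game in which the left player labels a random constraint with a satisfying pair of values, and the right player labels a random variable of that constraint. Its value is either 1 or at most $1-c/2$.

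By Rao's theorem [Rao11], for each $\nu>0$ a number of parallel repetitions depending only on $c$ and $\nu$ reduces the latter value to at most $\nu$. The repeated game has polynomial size and a left-regular bipartite graph, whose size is bounded by a function of $\kappa$. Let $k$ be the number of left vertices, and let $\pi_{uv}$ denote the projections.

Fix constants $d$ and $s$. Fix also a family of polynomially many hash functions from right labels to $[s]$, with collision probability at most $1/s$. Draw a tuple $(v,u_1,\dots,u_d,H,y)$ as follows:

- $v$ is a right vertex, chosen with probability proportional to its degree;
- $u_1,\dots,u_d$ are independent uniform neighbors of $v$;
- $H$ is a uniform hash function, and $y$ is uniform in $[d]^s$.

For a left vertex $u$ and a label $\sigma$, let $A(u,\sigma)$ be the event that $u_i=u$ and $y_{H(\pi_{uv}(\sigma))}=i$ for some $i$. Each $u_i$ is uniform, and the events for different $i$ are disjoint. So $A(u,\sigma)$ has probability exactly $1/k$.

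Replace every tuple by a number of items proportional to its probability. The events become the hyperedges of an $r$-uniform hypergraph of size $f(\kappa)N^{O(1)}$, with $|I|=kr$.

Suppose a labeling $\sigma$ satisfies the game. A tuple lies in $A(u,\sigma_u)$ exactly when $u=u_i$ for $i=y_{H(\sigma_v)}$. These $k$ hyperedges therefore partition $I$, and the instance is perfect.

Now suppose the value is at most $\nu$, and choose any $k$ hyperedges. They define lists $\Lambda_u$ of labels, with $\sum_u|\Lambda_u|=k$. Fix a constant $B$. Call $(v,u_1,\dots,u_d,H)$ *bad* if some $|\Lambda_{u_i}|>B$, or if for some $i\ne i'$ the lists $\Lambda_{u_i}$ and $\Lambda_{u_{i'}}$ contain labels whose projections have the same hash value.

The probability that $\Lambda_{u_1}$ and $\Lambda_{u_2}$ both have size at most $B$ and contain labels with equal projections is at most $B^2\nu$. Indeed, label each left vertex randomly from its list, and label each right vertex by projecting a fresh random label from the list of a random neighbor. The expected value of this labeling is at least $1/B^2$ times that probability. With Markov's inequality and a union bound, we get
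$$\Pr[\text{bad}]\le d/B+d^2B^2(\nu+1/s).$$

Condition on a choice that is not bad. The chosen hyperedges then cover a union of events $\{y_a=i\}$, in which each coordinate $a$ occurs with at most one value $i$. At most $m:=\sum_i|\Lambda_{u_i}|$ coordinates occur, so the uncovered fraction is at least $(1-1/d)^m$. Since $\mathbb E\,m=d$, convexity shows that the covered fraction of $I$ is at most
$$1-(1-1/d)^d+\Pr[\text{bad}].$$
Choosing $d$, then $B$, and then $s$ and $\nu$, makes this less than $1-1/e+\epsilon$.

Hence, even under a fractional division, some chosen hyperedge receives less than $(1-1/e+\epsilon)r$. This proves the statement for $r$-MRkM and for maximin support. For Santa Claus, give all $k$ agents the valuation $v(S)=\max_{A\in\mathcal A}|S\cap A|$. The same two cases apply. ∎

### A.2 Proof of Proposition 1.2

By Lemma 2.2, enumerate partitions of $\mathcal A$ into $k$ classes, and colorings of $I$ with $kt$ colors. For some choice, a fixed solution of rank at least $t$ has one hyperedge in each class, and its $kt$ allocated items have distinct colors.

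Enumerate the at most $k^{kt}$ ways to assign $t$ colors to each class. In each class, look for a hyperedge containing an item of every color assigned to that class. The search succeeds for the correct choice. Any successful search gives a family of rank at least $t$, because different classes use different colors. ∎
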